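# Flow driven collapse of excitation in excitable media with slow recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** An excitation wave that deforms the tube around it drives a flow, and this flow transports the wave's own controller. In a recent FitzHugh-Nagumo model of this feedback, negative coupling widened the pulses until the simulations became unstable. We ask how long the exact solution survives. Fix any negative coupling and any smooth, compactly supported, superthreshold stimulus of the resting line, with values between rest and excitation. We prove that the controller becomes infinite in finite time whenever the recovery rate $\varepsilon$ is small enough. The lifetime is of order $\sqrt{\ln(1/\varepsilon)/\varepsilon}$, $\varepsilon^{-1/3}$ or $\ln(1/\varepsilon)$, according to whether the flow is slower than the front, exactly as fast, or faster. In the first and last case we find the leading constant, which is independent of the stimulus. In all three cases the collapse occurs before a pulse has formed.

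## I. Introduction

In the FitzHugh-Nagumo model [1], a strong stimulus launches two fronts of a fast propagator. A slow controller accumulates behind them and, after a time of the order of the inverse recovery rate, switches the medium off again. The result is a pair of pulses. An imposed flow can change their velocity or make them fail [2,3].

Misselwitz, Lafon, Julien and Alim [4] considered a flow generated by the pulse itself, and found that its strength tunes the pulse width. For negative coupling their pulses widen, and they name the system size as the theoretical limit of this widening. Their simulations stop short of that limit because of instabilities, which they regard as numerical. This raises the question of whether the equations themselves break down, and if so, when.

The closest rigorous results concern chemotaxis of non-diffusing cells. Blow-up from large data was proved by Winkler [5] and extended in Refs. [6–8]. Cao and Griette [9] recently obtained blow-up for all nonzero, nonnegative, compactly supported data above a critical sensitivity, with upper bounds on the lifetime. In these works the signal solves a linear elliptic equation. Here it is parabolic and bistable, and the transported species is initially absent and is produced on an expanding region.

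We show that, with slow recovery, arbitrarily weak negative coupling causes blow-up, and we obtain matching upper and lower bounds on the lifetime at every coupling strength. We borrow an exponential substitution familiar from taxis models [10], barriers of Fife-McLeod type [11], and the Guo-Strauss passage from linear to nonlinear instability [12]. We also use Zel'dovich's idea of linearizing displacements and detecting collapse by the crossing of paths [13].

## II. Results

### A. Negative coupling gives the excitation a finite lifetime

On the real line, the model of Ref. [4] reads

$$
u_t=u_{xx}+f(u)-v,\qquad v_t=\mu(vu_x)_x+\varepsilon(u-gv),\tag{1}
$$

with $f(u)=u(1-u)(u-a)$. In the notation of that paper, $\varepsilon=b$, $g=\gamma/b$ and $\mu=-\eta/D_u$, and length is measured in units of $\sqrt{D_u}$. Negative coupling means $\mu>0$.

A *stimulus* is an initial state $u=u_0$, $v=0$, with $u_0\in C_c^\infty(\mathbb R)$ and $0\le u_0\le1$. Let $\phi$ solve the Nagumo equation $\phi_t=\phi_{xx}+f(\phi)$ with datum $u_0$. The stimulus is *superthreshold* if $\phi\to1$ locally uniformly. Let $T$ be the lifetime of the classical solution of Eq. (1), and put

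$$
\ell=\ln(1/\varepsilon),\qquad \mu_c=4(1-2a).
$$

**Theorem.** *Fix $0<a<1/2$, $g\ge0$, $\mu>0$ and a superthreshold stimulus. For all sufficiently small $\varepsilon>0$, $T$ is finite and $v$ is unbounded as $t\uparrow T$. As $\varepsilon\to0$:*

*(i) If $\mu<\mu_c$, then $T=(1+o(1))\sqrt{\ell/(\mu\varepsilon)}$.*

*(ii) If $\mu=\mu_c$, then $C^{-1}\varepsilon^{-1/3}\le T\le C\varepsilon^{-1/3}$.*

*(iii) If $\mu>\mu_c$, then $T=\ell/\kappa+O(1)$, where $\kappa=(\tfrac12-a)\sqrt{1-\mu_c/\mu}$.*

*In every case $\sup_{t<T}\|u-\phi\|_{C^1(\mathbb R)}\to0$.*

The last statement says that the medium between the fronts is still fully excited when the solution ends.

Throughout, $\varepsilon$ is small, all times are less than $T$, and $\|\cdot\|$ is the supremum norm in $x$. Positive constants $C$ and $\nu$ are independent of $\varepsilon$ and may change from line to line. We write $\tilde O(A)$ for $O(\ell^CA)$.

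The Nagumo front and its velocity are

$$
U(z)=\frac1{1+e^{-z/\sqrt2}},\qquad c=\frac{1-2a}{\sqrt2},\qquad cU'=U''+f(U).
$$

Thus $\mu_c\max U'=c$: at the critical coupling the fastest fluid just keeps up with the front. Fife and McLeod [11] proved that for a superthreshold stimulus there are shifts $x_\pm$ with

$$
\phi=U(ct-|x|+x_\pm)+O(e^{-\nu t})\qquad(\pm x\ge0).\tag{2}
$$

Parabolic regularity extends this to derivatives. Set $\xi=ct-|x|$ and $E=e^{-\nu|\xi|}$. Using Eq. (2) for $|x|\le4t$ and the bound $\phi\le Ce^{2t-|x|}$ elsewhere, we obtain

$$
|\phi-\mathbf 1_{\xi>0}|+|\partial\phi|\le CE\tag{3}
$$

for any fixed derivative $\partial$ of positive order.

### B. The controller obeys a Riccati equation along fluid paths

A *path* solves $\dot X=-\mu u_x(X,t)$, and a dot denotes the derivative along it. We have

$$
\dot u=u_{xx}+f(u)-v-\mu u_x^2,\qquad \dot v=\mu vu_{xx}+\varepsilon(u-gv).
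$$

The second derivative therefore drops out of the equation for $V=ve^{\mu(1-u)}$:

$$
\dot V=\mu e^{-\mu(1-u)}V^2+\beta V+\varepsilon ue^{\mu(1-u)},\qquad
\beta=\mu^2u_x^2-\mu f(u)-\varepsilon g.\tag{4}
$$

On the interval between two paths, $v$ and its positive and negative parts satisfy

$$
\frac d{dt}\int v=\varepsilon\int(u-gv),\qquad \frac d{dt}\int v_\pm\le\varepsilon\int u_\pm.\tag{5}
$$

Local existence and uniqueness in $H^3\times H^2$ follow by the usual iteration. Given $v\in L^\infty_tH^2$, the first equation gives $u\in L^\infty_tH^3\cap L^2_tH^4$, and the second returns $v\in L_t^\infty H^2$. For short times this map contracts in $L^\infty_tL^2$. Such solutions are classical, and their paths cannot cross.

The solution continues as long as $v$ is bounded. Indeed, $u$ and $u_x$ are then bounded and Hölder continuous in $x$. The formula for $\dot u$ bounds $\int u_{xx}\,dt$ along paths, so the flow is bi-Lipschitz. Equation (4) makes $v$ Hölder continuous in $x$, which bounds $u_{xx}$. The transport estimate

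$$
\tfrac d{dt}\|v\|_{H^2}\le C\|u_{xx}\|\,\|v\|_{H^2}+C(1+\|v\|)\|u\|_{H^4}
$$

and the parabolic energy estimate then control the $H^3\times H^2$ norm.

When $|u|\le C$, Eq. (4) has two consequences. First, as long as $\int_0^t|V|\le1$,

$$
|V(t)|\le C\varepsilon\int_0^t|u|\exp\Big(\int_s^t\beta\Big)ds.\tag{6}
$$

Second, if $V(s)\ge\varepsilon/C$ and $u\ge0$ on the path during $[s,t]$, then differentiating $V^{-1}\exp\int\beta$ gives

$$
\int_s^t\exp\Big(\int_s^{s'}\beta\Big)ds'\le C/\varepsilon.\tag{7}
$$

### C. The propagator responds only to the averaged controller

We need estimates for $u$ that survive when $v$ becomes large. Let $k^2=-f'(1)=1-a$, let $K$ be convolution with $\frac k2e^{-k|x|}$, and put $L=1-K=-k^{-2}\partial_x^2K$. Define

$$
h=Kv,\qquad q=-h_x/k^2,\qquad m=K|v|,\qquad w=u+h/k^2.
$$

Then $|h|\le m$, $|q|\le m/k$, $q_x=v-h$ and $w_x=u_x-q$. Moreover,

$$
\begin{aligned}
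h_t&=\mu\partial_xK(vu_x)+\varepsilon Ku-\varepsilon gh,\\
q_t&=\mu L(vu_x)-\varepsilon k^{-2}Ku_x-\varepsilon gq,\\
w_t&=w_{xx}+f(u)-h+h_t/k^2.
\end{aligned}\tag{8}
$$

**Lemma 1.** *Let $\Lambda=1$ or $\Lambda=1+\xi_+$. Suppose that $m\le\rho\Lambda$ on $[0,t']$, where $\rho\ge\varepsilon$ and $\rho(1+t')$ is sufficiently small. Then on $[0,t']$*

$$
|u-\phi|+|u_x-\phi_x|\le C\rho(\Lambda+tE).
$$

*Proof.* By continuity we may assume that the left side is at most $1$. Equation (8) then gives $w_t=w_{xx}+f(w)+F$ with $|F|\le C\rho\Lambda$.

Replace $\Lambda$ by the comparable smooth weight $\tilde\Lambda=\Lambda_0$ or $\tilde\Lambda=\Lambda_0+\ln(1+e^{ct-\sqrt{1+x^2}})$, respectively. For $t\ge t_1$ consider

$$
w^\pm=\phi\big(x,t\pm AB\rho(t-t_1)\big)\pm A\rho\tilde\Lambda.
$$

With $f'$ evaluated at an intermediate value,

$$
\pm\big(w^\pm_t-w^\pm_{xx}-f(w^\pm)\big)=A\rho\big[B\phi_t+\tilde\Lambda_t-\tilde\Lambda_{xx}-f'\tilde\Lambda\big].
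$$

Where $\phi$ is near $0$ or $1$, the last three terms in the bracket sum to at least $\tilde\Lambda/C$ if $\Lambda_0$ is large, and $\phi_t\ge-Ce^{-\nu t}$. Elsewhere $\tilde\Lambda$ is bounded, and $\phi_t\ge1/C$ for large $t$ by Eq. (2). Choosing first $B$ and then $t_1$ large makes the bracket at least $\tilde\Lambda/C$ everywhere.

Up to time $t_1$, Gronwall's inequality gives $w-\phi=O(\rho)$. For large $A$, comparison yields $w^-\le w\le w^+$ afterwards, and Eq. (3) gives the required bound for $w-\phi$. Heat kernel smoothing over one time unit bounds its derivative. Finally, $u-w$ and $u_x-w_x$ are $O(m)$. ∎

**Lemma 2.** *Let $\mu>0$ and $t\le\varepsilon^{-2/5}$. Then $m\le C\varepsilon t$ and*

$$
|u-\phi|+|u_x-\phi_x|\le C\varepsilon(1+t)(1+tE).\tag{9}
$$

*There is a constant $C_0$ such that every path stays in $x\ge-C_0$ or stays in $x\le C_0$. On $x\ge-C_0$ we can write $u=U(z)+W$, with $z=ct-x+\sigma(t)$, $\sigma$ bounded and*

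$$
|\dot\sigma|+|W|+|W_x|\le C\omega,\qquad \omega=\varepsilon(1+t)+e^{-\nu t}.
$$

*Proof.* Assume first that $m\le\varepsilon^{1/2}$. Lemma 1 gives $|u_x|\le C(E+\varepsilon^{1/2})$, so $\dot\xi\ge c/2$ wherever $\xi$ exceeds some constant $C_1$. A path that reaches this region stays in it and subsequently moves a bounded distance. This proves the assertion about paths.

Trace a unit interval backwards along the flow. Its length is at most $C(1+t)$, and its part in $\xi\ge C_1$ has bounded length. Hence $\int|u|\le C$ over it, and Eq. (5) gives $m\le C\varepsilon t$. By continuity the assumption holds throughout, and Lemma 1 gives Eq. (9).

We next use the stability of the front [14]: data within a small uniform distance $\delta$ of a translate of $U$ give a Nagumo solution within $C\delta e^{-\nu t}$ of a front whose shift differs by at most $C\delta$.

Let $\chi$ be a smooth cutoff, equal to $1$ for $x\ge-C_0$ and to $0$ for $x\le-C_0-1$. Then $1+\chi(w-1)$ solves the Nagumo equation with forcing $O(\omega)$. Starting at a large fixed time, take time steps of a large fixed length. The distances to suitably shifted fronts satisfy $\delta_{j+1}\le\delta_j/2+C\omega(t_j)$, and successive shifts differ by $O(\delta_j)$. Thus $\delta_j\le C\omega(t_j)$ after decreasing $\nu$. Interpolating the shifts linearly and using smoothing for the derivative completes the proof. ∎

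By symmetry it suffices to follow paths in $x\ge-C_0$. Along them

$$
\dot z=\Gamma(z)+O(\omega),\qquad \beta=\beta_0(z)+O(\omega),\qquad \int\omega\,dt\le C,\tag{10}
$$

where

$$
\Gamma=c-\mu U',\qquad \beta_0=\mu^2U'^2-\mu f(U)=-\Gamma'-\mu U'\Gamma.
$$

Suppose that $u\ge1/C$ on a path from a fixed time $t_2$ onwards. Before that time $u\ge-C\varepsilon$, so Eq. (4) gives $V(t_2)\ge-C\varepsilon^2$ and then $V(t_2+1)\ge\varepsilon/C$. Equation (7) therefore applies to such a path with $s=t_2+1$.

### D. Strong coupling traps fluid inside the front

Let $\mu>\mu_c$. Then $\Gamma$ has two simple zeros, $z_*<0$ and $-z_*$. From $U'=U(1-U)/\sqrt2$ we find

$$
\beta_0(z_*)=-\Gamma'(z_*)=\kappa,\qquad\beta_0(-z_*)=-\kappa.
$$

Take the path with $z=z_*$ at a large fixed time. Since $z_*$ is attracting, Eq. (10) keeps the path near $z_*$ and gives $\int|z-z_*|\,dt\le C$. Hence $\int|\beta-\kappa|\,dt\le C$, and Eq. (7) yields $e^{\kappa t}\le C/\varepsilon$. So $T\le\ell/\kappa+C$.

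For the converse, let $\Theta$ be a primitive of $(\beta_0-\kappa)_+/\Gamma$, a bounded function of compact support. On every path

$$
\beta\le\kappa+\tfrac d{dt}\Theta(z)+C\omega.
$$

Thus $\int_s^t\beta\le\kappa(t-s)+C$, and Eq. (6) gives $|V|\le C\varepsilon e^{\kappa t}$. The condition $\int|V|\le1$ persists up to time $\ell/\kappa-C$, so $v$ stays bounded until then. This proves (iii).

### E. Critical coupling gives a cube root law

For $\mu=\mu_c$ we have

$$
\Gamma=c\tanh^2\frac z{2\sqrt2}\le\frac{cz^2}8,\qquad|\Gamma'|\le C\sqrt\Gamma,\qquad \beta_0=-\frac{cz}4+O(z^2).
$$

*Lower bound.* Let $t\le t'=\delta\varepsilon^{-1/3}$ with $\delta\le1$. Put $\lambda=t'^{-2}+e^{-\nu t}$ and $N=\Gamma(z)+\lambda$. Since $\dot\lambda\le0$,

$$
\tfrac d{dt}\ln N\le\Gamma'(z)+C(\lambda+\omega)/\sqrt\lambda.
$$

The last term has bounded integral. Since $\beta\le-\Gamma'+C\omega$, it follows that $\exp\int_s^t\beta\le CN(s)/N(t)$. Also,

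$$
\int_0^t|u|N\,ds\le\int_0^tU(z)\dot z\,ds+C\le C(1+z_+).
$$

Equation (6) gives $|V|\le C\varepsilon(1+z_+)/N\le C\varepsilon t'^2$. Hence $\int|V|\le C\delta^3<1$ for small $\delta$, and $T\ge t'$.

*Upper bound.* We must exclude that the accumulating controller lets the fluid escape through the front. Fix a small $\delta$, and then a large time $t_2$. Follow the path $z=Z(t)$ with $Z(t_2)=-\delta/2$ as long as $|Z|\le\delta$. After $t_2$, Eq. (10) bounds $\dot z$ below by a positive constant on $|z|\ge\delta$. In particular $Z$ cannot reach $-\delta$.

In the coordinates $(z,t)$,

$$
W_t+\dot\sigma U'=W_{zz}-cW_z+f'(U)W-v+O(\omega^2).
$$

We multiply by the exponentially decaying function $\psi=e^{-cz}U'$, for which

$$
\psi\,\big(W_{zz}-cW_z+f'(U)W\big)=\partial_z\big[e^{-cz}(U'W_z-U''W)\big].
$$

Cutting $W$ off with $\chi$ changes the resulting integrals by $O(e^{-\nu t})$. Put $I=\int\psi U'$ and $I_+=\int_0^\infty\psi U'$. Integrating over the line and over $z>Z$, and using $U''(0)=0$, gives

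$$
\begin{aligned}
I\dot\sigma&=-\int\psi v-\frac d{dt}\int\psi W+O(\delta\omega+e^{-\nu t}),\\
-\psi(0)W_z(Z)&=I_+\dot\sigma+\int_Z^\infty\psi v+\frac d{dt}\int_Z^\infty\psi W+O(\delta\omega+e^{-\nu t}).
\end{aligned}
$$

Insert these into $\dot Z=\Gamma(Z)+\dot\sigma-\mu W_z(Z)$ and absorb the total derivatives into a variable $\tilde Z=Z+O(\omega)$. With fixed constants $A_1,A_2>0$,

$$
\dot{\tilde Z}=\Gamma(\tilde Z)-A_1\int\psi v+A_2\int_Z^\infty\psi v+O(\delta\omega+e^{-\nu t}).\tag{11}
$$

We estimate the two integrals by Eq. (5). By Eq. (9), the mass of $v_-$ in any unit interval is $o(\varepsilon t)$. The interval $-1\le z\le Z$, traced backwards, contains $[-1,-\delta]$ at all times after $t_2$. Therefore

$$
\int\psi v\ge\varepsilon(t-t_2)/C-o(\varepsilon t).
$$

The interval $Z\le z\le Z+r$, traced backwards over $[t_2,t]$, lies in $[-\delta,\delta+r]$. It lies in $[-\delta,\delta]$ except during a time $O_\delta(r)$. Its absolute mass is thus at most $C\delta\varepsilon t+C'\varepsilon(1+r)^2$, where only $C'$ depends on $\delta$ and $t_2$. Hence

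$$
\int_Z^\infty\psi|v|\le C\delta\varepsilon t+C'\varepsilon.
$$

For small $\delta$, Eq. (11) becomes

$$
\dot{\tilde Z}\le c\tilde Z^2/8+Ce^{-\nu t}+(C'\varepsilon-\varepsilon t/C)_+.
$$

For large $t_2$ and small $\varepsilon$, an upper barrier for this inequality is

$$
\bar z(t)=-\Big[\tfrac c8(t-t_2)+\tfrac4\delta+1-e^{-\nu(t-t_2)/2}\Big]^{-1}.
$$

So the path stays in $|Z|\le\delta$, with $Z\le\bar z+C\omega$. Since $\beta_0$ decreases near zero, $\beta\ge2/t-Ct^{-2}-C\omega$. Equation (7) gives $t^3\le C/\varepsilon$, which proves (ii).

In cases (ii) and (iii), the last assertion of the theorem follows from Eq. (9).

### F. Weak coupling leaves a record of the stimulus behind the fronts

From now on $\mu<\mu_c$. Fluid passes through the fronts, and the collapse must come from the excited domain. To first order the controller is $\varepsilon v_1$, where

$$
\partial_tv_1=\mu(v_1\phi_x)_x+\phi,\qquad v_1(x,0)=0.
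$$

**Lemma 3.** *We have $|v_1-\xi_+/c|+|\partial_xv_1|\le C$. There is a Lipschitz function $\tau$ such that*

$$
v_1=t-\tau(x)+O(E)\quad(\xi\ge0),\qquad \tau'(x)=\operatorname{sgn}(x)/c+O(e^{-\nu|x|}).
$$

*Proof.* After a fixed time, $\mu|\phi_x|\le c'<c$. Along paths of the velocity $-\mu\phi_x$, the variable $\xi$ then increases at a rate bounded below. So $(1+|\xi|)E$ has bounded integral along them, and they move a bounded distance.

Integrating the equation and its $x$-derivative along these paths gives $0\le v_1\le C(1+\xi_+)$ and $|\partial_xv_1|\le C$. Hence $\partial_tv_1=\mathbf 1_{\xi>0}+O(E)$, with a smaller $\nu$. Integration in $t$ proves everything except the formula for $\tau'$.

Let $D=(\partial_t+c\partial_x)v_1$ and $\zeta=\phi_t+c\phi_x$. Then

$$
D_t=\mu(D\phi_x)_x+\mu(v_1\zeta_x)_x+\zeta,\qquad D(x,0)=u_0.
$$

For $x>0$, Eqs. (2) and (3) bound the source by $C(1+|\xi|)\min(E,e^{-\nu t})$. Since $x\le ct+|\xi|$, integration along paths gives $|D|\le Ce^{-\nu x}$, again with a smaller $\nu$. As $t\to\infty$, $D$ tends to $1-c\tau'$ in distributions. The side $x<0$ is symmetric. ∎

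We measure time by the accumulated growth rate $S$, and the flow in the excited domain by $Q$:

$$
S=\mu\varepsilon t^2/2,\qquad Q(t)=\varepsilon+\sup_{s\le t}\|q(s)\|.
$$

Only $S\le\ell$ is needed, so $t=\tilde O(\varepsilon^{-1/2})$.

**Lemma 4.** *Suppose that $S(t')\le\ell$ and $\|q\|\le\varepsilon^{1/2}\ell$ on $[0,t']$. On this interval, $\mu|u_x|\le c'<c$ after a fixed time. With $\Lambda=1+\xi_+$,*

$$
m=\tilde O(\varepsilon\Lambda),\qquad |u-\phi|+|u_x-\phi_x|=\tilde O(\varepsilon\Lambda+\varepsilon^{1/2}E),\tag{12}
$$

$$
u_x=q+O(e^{-\nu\xi_+})+\tilde O(\varepsilon^{1/2}Q),\tag{13}
$$

$$
v=\varepsilon v_1+\tilde O(\varepsilon^{3/2})\qquad\text{where }\xi\le4\ell^2.\tag{14}
$$

*Proof.* Assume first that $m\le\rho\Lambda$ with $\rho=\varepsilon^{9/10}$, and put $\bar\rho=\rho(1+t')$. Lemma 1 gives the bound on $\mu|u_x|$. The difference $r=u_x-q$ solves

$$
r_t-r_{xx}+k^2r=(f'(u)+k^2)u_x-q_t.
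$$

Let $J=e^{-\nu\xi_+}+\bar\rho\,Q(t')$ and $n=\sup|r|/J$. We have $|f'(u)+k^2|\le C(e^{-\nu\xi_+}+\bar\rho)$ and $m\le C\bar\rho$. By Eq. (8), the $L^1$ norm of the right side on a unit interval is at most $C(1+\bar\rho n)J$. The damped heat kernel maps this local $L^1$ bound to a pointwise bound with the same weight, because its singularity $t^{-1/2}$ is integrable. Thus $n\le C(1+\bar\rho n)$, and so $|r|\le CJ$.

Together with Lemma 1 ahead of the fronts, this gives $|u_x|\le C(E+\varepsilon^{1/2}\ell)$. Every path therefore moves at most $C\ell^{3/2}$. Since $|u|\le C(\mathbf 1_{\xi>0}+E+\rho)$, Eq. (5) yields $m\le C\varepsilon\ell^3\Lambda$. By continuity the assumption holds throughout. Repeating the argument with $\rho=C\varepsilon\ell^3$ proves Eqs. (12) and (13).

From a point with $\xi\le4\ell^2$, follow the paths of $-\mu u_x$ and of $-\mu\phi_x$ backwards. On both, $\xi\le4\ell^2+C$, so the error in Eq. (12) has time integral $\tilde O(\varepsilon^{1/2})$. Since $|\phi_{xx}|\le CE$ has bounded integral, Gronwall's inequality keeps the two paths within $\tilde O(\varepsilon^{1/2})$ of each other.

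On the second path, $\varepsilon v_1e^{\mu(1-\phi)}$ solves Eq. (4) with $\phi$ for $u$, with $g=0$, and without the quadratic term. The two coefficients $\beta$ are bounded in $L^1(dt)$ and differ there by $\tilde O(\varepsilon^{1/2})$. The two sources are $\tilde O(\varepsilon)$ in $L^1(dt)$ and differ by $\tilde O(\varepsilon^{3/2})$. Equation (6) gives $V=\tilde O(\varepsilon)$, so the quadratic term also contributes $\tilde O(\varepsilon^{3/2})$. This proves Eq. (14). ∎

### G. Short waves dominate the linear growth

Just behind the fronts, Lemmas 3 and 4 give $q\approx\varepsilon\theta$, where

$$
\theta=k^{-2}K\tau'.
$$

This function does not depend on $\varepsilon$. It tends exponentially to the two *different* limits $\pm1/(ck^2)$, because the fronts travel in opposite directions. This is why no stimulus can avoid the instability. Put

$$
Y(\cdot,S)=e^{SL}\theta,\qquad y(S)=\|Y(\cdot,S)\|.
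$$

**Lemma 5.** *The operator $e^{SL}$ is convolution with a measure whose total variation, weighted by $1+|x|$, is at most $C(1+S)^2e^S$. Consequently*

$$
y+(1+|x|)\big(|LY|+|KLY|\big)\le C(1+S)^2e^S.\tag{15}
$$

*As $S\to\infty$, we have $\|G*Y\|=o(y)$ for every $G\in L^1$, and $(\ln y)'\to1$.*

*Proof.* The symbol of $L$ is $p^2/(k^2+p^2)$. Write $e^{SL}=e^S[1+(e^{-SK}-1)]$. The symbol of $e^{-SK}-1$ has $H^2$ norm $O((1+S)^2)$, and Plancherel's theorem and Cauchy-Schwarz give the kernel bound. Equation (15) follows because $L\theta$ decays exponentially.

The Fourier transform of $\theta'$ is real analytic and nonzero at $p=0$, so it vanishes on no interval. Given $\lambda<1$, choose a Schwartz function $G$ with $\langle\theta,G\rangle\ne0$ and with compact spectrum on which the symbol of $L$ exceeds $\lambda$. Then

$$
|\langle\theta,G\rangle|=|\langle Y,e^{-SL}G\rangle|\le Cye^{-\lambda S}.
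$$

So $y$ grows faster than $e^{\lambda S}$ for every $\lambda<1$.

On the other hand, each Schwartz function $G$ with compact spectrum satisfies $\|G*Y\|\le Ce^{\lambda'S}$ for some $\lambda'<1$. Such functions are dense in $L^1$, which proves $\|G*Y\|=o(y)$. In particular $\partial_SY=Y-KY=Y+o(y)$, and the last claim follows. ∎

### H. The growing flow forces paths to cross

We now prove the upper bound in (i). Define

$$
d(S)=\varepsilon^{1/2}y(S)/\sqrt{1+S}.
$$

By Lemma 5, both $y$ and $d$ have logarithmic derivative tending to $1$. In particular

$$
y(S')\le Ce^{-3(S-S')/4}y(S)\quad(S'\le S),\qquad\int_0^t\varepsilon y\,ds\le Cd.\tag{16}
$$

Fix a small $\delta>0$, and let $t_*$ be the first time at which $d=\delta$. Since $y=e^{S+o(S)}$,

$$
S(t_*)=(\tfrac12+o(1))\,\ell.\tag{17}
$$

We show that $T\le t_*$. Work on an initial interval of $[0,t_*]$ on which

$$
\|q\|\le A\varepsilon y.\tag{18}
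$$

The constant $A$ will be chosen first, and then $\delta\ll A^{-2}$. Constants in $O(\cdot)$ do not depend on either. Lemma 4 applies, and $Q\le CA\varepsilon y$.

Errors will be measured by

$$
R=A^2\varepsilon yd+\varepsilon^{3/2}\ell^Ce^S,
$$

where the power of $\ell$ may increase finitely many times. Since the logarithmic derivative of $yd$ tends to $2$,

$$
R\le(A^2\delta+o(1))\,\varepsilon y,\qquad
\int_0^S(1+S-S')^2e^{S-S'}R(S')\,dS'=O(R).\tag{19}
$$

*Step 1: data at the edge of the excited domain.* Call $\xi\ge2\ell^2$ the bulk. Put $\bar h=\varepsilon\xi_+/c$, $\tilde h=h-\bar h$ and $\alpha=\mu\bar h$. In convolutions with $K$, points at distance of order $\ell^2$ contribute less than any power of $\varepsilon$. Lemmas 3 and 4 therefore give

$$
|q|+|\tilde h|+|v-\bar h|\le C\varepsilon\qquad(\xi\le3\ell^2).\tag{20}
$$

In the strip $\ell^2\le\xi\le3\ell^2$ they give $q=\varepsilon\theta+\tilde O(\varepsilon^{3/2})$, and likewise after applying $K$. There $S/(1+|x|)=\tilde O(\varepsilon^{1/2})$. Integrating Eq. (15) in $S$ shows that

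$$
|q-\varepsilon Y|+|Kq-\varepsilon KY|=\tilde O(\varepsilon^{3/2}e^S)\qquad(\ell^2\le\xi\le3\ell^2).\tag{21}
$$

*Step 2: equations in the bulk.* Since $v=h+q_x$,

$$
vu_x=hq+(q^2/2)_x+v(u_x-q).
$$

For $\xi\ge\ell^2$, the last term has local $L^1$ norm $\tilde O(\varepsilon Q)$ by Eqs. (12) and (13). The operators $K$, $\partial_xK$ and $\partial_x^2K$ are bounded in the supremum norm. Moving $\bar h$ through $K$ or $LK$ costs $O(\varepsilon Q)$. With $\mathcal N=(\|\tilde h\|+Q+\varepsilon\ell^C)Q$, Eq. (8) gives in the bulk

$$
\tilde h_t=O(\varepsilon tQ+\mathcal N)+\tilde O(\varepsilon^{3/2}),\tag{22}
$$

$$
(Kq)_t=\alpha LKq+O(\mathcal N),\tag{23}
$$

$$
\dot q=\mu hu_x-\mu K(vu_x)+O(\varepsilon Q)=\alpha(q-Kq)+O(\mathcal N).\tag{24}
$$

In Eq. (24) the term $\mu vu_x$ has cancelled against the advection of $q$. Thus none of these equations requires a pointwise bound on $v$.

Since $\int Q\,dt\le CA\delta$, Eqs. (20) and (22) and Gronwall's inequality yield

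$$
\|\tilde h\|\le CA\varepsilon y+\tilde O(\varepsilon),\qquad\int_0^t\mathcal N\,ds=O(R).\tag{25}
$$

*Step 3: the averaged flow follows the linear solution.* Let $H=Kq-\varepsilon KY$ in the bulk and $H=0$ elsewhere. A priori $H=\tilde O(\varepsilon e^S)$. In the bulk $dS/dt-\alpha=\mu\varepsilon|x|/c$, so by Eq. (15) the function $\varepsilon KY$ solves Eq. (23) with error $\tilde O(\varepsilon^2e^S)$.

Integrate at fixed $x$, using Eq. (21) for the initial value and for the part of the convolution outside the bulk. This gives

$$
H=\tilde H+O(R),\qquad \tilde H=\int_0^t\alpha LH\,ds.
$$

The identity holds on the whole line, since $\int\alpha\,ds=\tilde O(\varepsilon)$ over the times before $x$ joins the bulk. Hence $\tilde H_t=\alpha L\tilde H+O(R\,dS/dt)$.

To estimate $\tilde H$ at a point $x_0$, freeze the coefficient at $\alpha(x_0,t)$, which lies between $0$ and $dS/dt$. Freezing adds a source $\tilde O(\varepsilon^2e^S|x-x_0|)$. Duhamel's formula, the weighted kernel bound of Lemma 5 and Eq. (19) give $\tilde H=O(R)$. Therefore

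$$
Kq=\varepsilon KY+O(R)\qquad\text{in the bulk}.\tag{26}
$$

*Step 4: the flow along each path follows the linear solution.* The edge of the bulk moves faster than the fluid. Each path therefore enters the bulk at most once, and the entry points $x_0$ have the same order as the paths. After entry, $|X-x_0|\le CAd$.

Let $n=q(X,t)-\varepsilon Y(x_0,S)$. Equations (15), (24) and (26), with $\|\partial_xKY\|\le ky$, give

$$
\dot n=\alpha n+O(\alpha R+\mathcal N)+\tilde O(\varepsilon^2e^S).
$$

Equation (21) bounds $n$ at entry. Integrating, and using Eqs. (19) and (25) with Gronwall's inequality, we obtain

$$
q(X,t)=\varepsilon Y(x_0,S)+O(R).\tag{27}
$$

Thus $|q|\le2\varepsilon y$ in the bulk if $A^2\delta$ is small. Outside it, $|q|\le C\varepsilon y$ by Eq. (20). Taking $A$ larger than both constants improves Eq. (18), which therefore holds up to $\min(T,t_*)$.

*Step 5: crossing.* Suppose that $T>t_*$, and put $\delta_1=\delta\sqrt{\mu/2}$. By Lemma 5, $Y(S')=e^{S'-S}Y(S)+o(y(S))$ for bounded $S-S'$. Equation (16) controls earlier times, so

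$$
\mu\int_0^{t_*}\varepsilon Y\,ds=\sqrt{\frac{\mu\varepsilon}2}\int_0^{S(t_*)}\frac{Y\,dS'}{\sqrt{S'}}=\delta_1\hat Y+o(1),
$$

where $\hat Y=Y/y$ at time $t_*$. A path with $|x_0|\le\varepsilon^{-1/4}$ enters the bulk while $S=o(1)$. For such a path, Eqs. (13) and (27) give

$$
X(t_*)=x_0-\delta_1\hat Y(x_0)+O(A^2\delta^2)+o(1).\tag{28}
$$

Choose $x_1$ with $|\hat Y(x_1)|\ge0.9$. Then $|LY(x_1)|\ge y/2$, so Eq. (15) gives $|x_1|\le e^{o(\ell)}$, and Eq. (28) applies near $x_1$. We treat $\hat Y(x_1)>0$; the other sign is its mirror image.

By Lemma 5, the average of $\hat Y$ over $[x_1-\delta_1/4,\,x_1]$ tends to zero. This interval therefore contains a point $x_2<x_1$ with $\hat Y(x_2)\le0.1$. For small $\delta$ and $\varepsilon$, the corresponding paths satisfy

$$
X_2(t_*)-X_1(t_*)\ge0.55\,\delta_1-CA^2\delta^2-o(1)>0.
$$

They have changed order, which is impossible for a classical solution. Hence $T\le t_*$.

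### I. The collapse does not occur earlier

All estimates of the previous subsection now hold up to $T$. By Eq. (8),

$$
(\partial_t-\partial_x^2+k^2)(w-1)=f(u)+k^2(u-1)+h_t/k^2.
$$

The right side is bounded everywhere, and it is $\tilde O(\varepsilon)$ for $\xi\ge\ell^2$ by Eqs. (12) and (13). Duhamel's formula gives $w-1=\tilde O(\varepsilon)$ in the bulk. Hence $f(u)=h+\tilde O(\varepsilon)$ there.

Follow $\Omega=V-\bar h$ along a path in the bulk. At entry $\Omega=O(\varepsilon)$ by Eq. (20). As long as $|\Omega|\le\varepsilon^{1/2}/\ell$, we have $v=V+\tilde O(\varepsilon)$ and $u_x^2=\tilde O(\varepsilon)$. Equation (4) becomes

$$
\dot\Omega=\mu V(\Omega-\tilde h)+\tilde O(\varepsilon^{3/2}),\qquad\int_s^t\mu V\le S(t)-S(s)+1.
$$

By Eqs. (15) and (25), $\tilde h=\tilde O(\varepsilon e^S)$. Integration gives $\Omega=\tilde O(\varepsilon e^S)$. The condition on $\Omega$ therefore persists while $S\le\ell/2-C\ln\ell$.

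Together with Eq. (20), this bounds $v$ on the whole line until that time. The continuation criterion and Eq. (17) give

$$
\ell-C\ln\ell\le\mu\varepsilon T^2\le(1+o(1))\,\ell.
$$

This proves (i). Equation (12) gives the last assertion of the theorem and completes its proof. ∎

## III. Conclusion

With slow recovery, negative advective coupling ends the solution before the excited domain can develop a back. The mechanism changes at $\eta=-4(1-2a)D_u$. At stronger coupling, fluid is trapped in the front and compressed at a constant rate. At weaker coupling, the controller attracts itself inside the excited domain. In the original parameters the lifetime is then

$$
T\sim\sqrt{\frac{D_u\ln(1/b)}{|\eta|\,b}}\qquad(b\to0),
$$

independently of the threshold $a$, the fixed ratio $\gamma/b$ and the stimulus. No noise is needed, since the mismatch between the two outgoing fronts supplies the seed.

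The theorem is asymptotic. It does not decide whether a particular simulation of Ref. [4], for example at $b=0.01$, met a true singularity. Nor does it exclude travelling pulses as exact solutions, or treat positive coupling. It shows that, at fixed negative coupling and slow enough recovery, a localized stimulus of the kind considered here never develops into a classical pulse. Widening pulses in this regime calls for a further ingredient, such as diffusion of the controller or a notion of solution that continues past the collapse.

## References

[1] R. FitzHugh, Biophys. J. **1**, 445 (1961); J. Nagumo, S. Arimoto and S. Yoshizawa, Proc. IRE **50**, 2061 (1962).

[2] A. Hagberg and E. Meron, Phys. Rev. E **57**, 299 (1998).

[3] F. Kneer, K. Obermayer and M. A. Dahlem, Eur. Phys. J. E **38**, 10 (2015).

[4] A. P. Misselwitz, S. Lafon, J.-D. Julien and K. Alim, arXiv:2212.04920; Phys. Rev. E **107**, 054218 (2023).

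[5] M. Winkler, J. Nonlinear Sci. **24**, 809 (2014).

[6] J. Lankeit, Discrete Contin. Dyn. Syst. B **20**, 1499 (2015).

[7] K. Kang and A. Stevens, Nonlinear Anal. **135**, 57 (2016).

[8] D. Hilhorst and P. Roux, arXiv:2011.00651.

[9] X. Cao and Q. Griette, arXiv:2612.47869.

[10] A. Friedman and J. I. Tello, J. Math. Anal. Appl. **272**, 138 (2002).

[11] P. C. Fife and J. B. McLeod, Arch. Ration. Mech. Anal. **65**, 335 (1977).

[12] Y. Guo and W. A. Strauss, Commun. Pure Appl. Math. **48**, 861 (1995).

[13] Ya. B. Zel'dovich, Astron. Astrophys. **5**, 84 (1970).

[14] D. H. Sattinger, Adv. Math. **22**, 312 (1976); D. Henry, *Geometric Theory of Semilinear Parabolic Equations* (Springer, 1981), Ch. 5.
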